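# Sharp Limits of Inference for Weak Conditional Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In conditional latent factor models, risk premia and the number of factors are read off a singular conditional covariance matrix of portfolio returns. We ask how weak the factors can be before inference fails for every method. We use the model and the neural-network smoothness class of Gagliardini and Ma (2026), with geometric mixing and moment bounds that scale with factor strength. Let there be $T$ training dates, $T^\kappa$ assets and $d=T^{\nu+o(1)}$ predictors, and let the weakest factor have variance of order $T^{-\bar\beta}$. The number of factors can be recovered at all of $T^\chi$ test dates if $\chi<1-\nu-\bar\beta$ and $\bar\beta<\kappa$. Averages of smooth rotation-invariant parameters have asymptotically normal estimators with error $T^{-\chi/2}$ if $\chi<\min\{1-\nu-\bar\beta,\,2(\kappa-\bar\beta)\}$. If $d$ diverges, however slowly, neither region can be enlarged beyond its boundary, the second already for risk premia, pricing errors or canonical correlations. When portfolio weights are bounded and $\kappa\ge1/2$, risk premia can be estimated with no lower bound on factor strength. For diverging $d$, the optimal error is then $(d/T)^{1/3}$ up to factors $T^{o(1)}$.

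**Keywords:** Large Panel, Weak Factors, Conditioning Information, Minimax Lower Bound, Double Machine Learning, Neural Networks.

## 1 Introduction

Many economic parameters are averages, over states of the economy, of quantities that cannot be measured in any single state. The price of a risk is a leading case. Exposures and premia move with a long list of predictors, each configuration of the predictors is seen about once, and some risks matter only in some states. A researcher who reports an average premium, or a path for the number of systematic risks, needs to know what accuracy such data can support.

Gagliardini and Ma (2026), henceforth GM, provide a framework for this problem. They identify the conditional factor space from the conditional moments of managed portfolios. They then apply Double Machine Learning (DML, Chernozhukov et al. (2018)) to conditional versions of parameters such as the risk premium of Giglio and Xiu (2021). Suppose that the first stage has $L^2$ error $T^{-\bar\delta}$, the weakest factor has variance $T^{-\bar\beta}$, and there are $T^\kappa$ assets. Their Theorem 2 recovers the number of factors on a window of $T^\chi$ dates, and gives asymptotic normality at rate $T^{\chi/2}$, provided that
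$$\chi<\min\{2(\bar\delta-\bar\beta),\ \kappa\}.\tag{1.1}$$
For their neural-network estimator, $\bar\delta$ approaches $1/4$ as the number $d$ of predictors grows. Condition (1.1) then reads $\chi<1/2-2\bar\beta$. This paper determines how far it can be relaxed in their network class, under the moment conditions of Section 2.

As an illustration, take one strong factor and a second one whose loading has size $s=T^{-\bar\beta/2}$. A function of that size can take about $d/s^2$ freely chosen values without leaving the network class. A single return cannot tell a weak second factor from a small rotation of the first. Hence the number of factors is undecidable on a fraction $d/(Ts^2)$ of the dates. The weak factor can also hide a state-dependent premium with average $\sqrt{d/T}/s$. Bounded portfolio weights cap that premium at $s^2$, and the two quantities cross at $(d/T)^{1/3}$.

We make two contributions. The first is a set of lower bounds that make this illustration rigorous. They hold for every procedure that uses the entire panel, once $d$ is large. They imply that root-$T$ inference on risk premia is impossible for any $\bar\beta>0$ when $d$ is large and fixed, although the first-stage rate of GM is then faster than $T^{-1/4}$. In the examples behind this conclusion, the number of factors is constant and known.

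The second contribution is an estimator that attains the bounds in exponent without knowing the strength of the factors. It keeps the orthogonal score of GM and replaces their least-squares first stage by one that controls *relative* errors in the conditional covariance. With many assets and slowly growing $d$, the admissible region expands from $\chi<1/2-2\bar\beta$ to $\chi<1-\bar\beta$. Some further information of this kind is necessary: we show that the exponent $2(\bar\delta-\bar\beta)$ in (1.1) is sharp for recovering the number of factors when only an $L^2$ rate is known. The estimator searches a very large finite set. It establishes attainability and is not a practical algorithm.

Weak factors have mostly been studied in unconditional models, where the difficulty is to separate them from idiosyncratic noise (Onatski (2012), Giglio, Xiu and Zhang (2025)). The conditions involving $\kappa$ below have that origin. Our other bounds persist with no idiosyncratic noise at all. Reiß and Winkelmann (2023) and Steck (2026) test the maximal rank of a covariance matrix that is Hölder continuous in calendar time. That a rotating eigenspace can imitate an extra factor is central to their work, and we use the same observation.

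For functionals, Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that DML is optimal when only nuisance rates are known. The closest lower bound to ours is that of Bradic, Chernozhukov, Newey and Zhu (2019). Following Cai and Guo (2017), they use sparse priors in a partially linear model, and they obtain the rate $\sqrt{\log p/T}$ at approximate sparsity $1/2$ with $p$ regressors. We borrow the sparse prior. Here it must act on a Cholesky factor, so that it also shifts variances at second order, and this requires a dictionary that is nearly orthogonal up to products of four elements. Klusowski and Barron (2017) give lower bounds for estimating a network itself, and Bubeck et al. (2020) study interpolation with small total weight. Our first stage combines the sampling argument of Barron (1993) with pairwise comparisons in the style of Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017).

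Section 2 sets out the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Conditional Latent Factor Model

### 2.1 Returns, portfolios and assumptions

Excess returns on $n$ assets follow
$$y_{i,t}=b_{i,t-1}'(\lambda_t+f_t)+\varepsilon_{i,t},\tag{2.1}$$
with predetermined loadings $b_{i,t-1}$ and premia $\lambda_t$, and latent factor innovations $f_t$. Instruments $w_{i,t-1}\in\mathbb R^K$ define portfolio returns
$$\hat\xi_t=\frac1n\sum_{i=1}^n w_{i,t-1}y_{i,t}=\xi_t+e_t,$$
where $\xi_t=\Gamma_{t-1}(\lambda_t+f_t)$ is the large-$n$ limit. Let $f_t^O$ be a vector of observed factors, $X_t=(f_t^{O\prime},\xi_t')'$ and $\hat X_t=(f_t^{O\prime},\hat\xi_t')'$. Their dimension is fixed, and $K\ge2$.

Given predictors $Z_{t-1}=z\in\mathbb R^d$, the vector $X_t$ has mean $\mu(z)$ and variance $\Sigma(z)$. Block 1 refers to $f_t^O$ and block 2 to $\xi_t$. The number of conditional factors is $k_t=\operatorname{Rank}\Sigma_{22}(Z_{t-1})$. As in GM, absence of arbitrage places $\mu_2$ in the range of $\Sigma_{22}$, so $\xi_t$ lies in that range almost surely.

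We write $\delta_j(\cdot)$ for the $j$th largest eigenvalue, $\dagger$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $P_0$ for the law of $Z_t$. Fix $B\ge5$ and $r>4$.

**Assumption 1.** *We have $Z_t\in[-1,1]^d$ and $\Sigma=AA'$ with $A$ lower triangular. Every entry of $\mu$ and $A$ has network norm at most $B$. That is, it equals $\int e^{i\zeta'z}d\varsigma(\zeta)$ for a complex measure $\varsigma$ with $\int\max\{1,\|\zeta\|\}\,d|\varsigma|\le B$.*

**Assumption 2.** *(i) The process $(Z_{t-1},X_t,e_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(j)\le Be^{-j/B}$.*

*(ii) $\mathbb E[e_t|Z_{t-1},X_t]=0$ and $\mathbb E[\|e_t\|^r|Z_{t-1}]\le (B/\sqrt n)^r$.*

*(iii) $\mathbb E[|x'(X_t-\mu(z))|^r\,|Z_{t-1}=z]\le B^r(x'\Sigma(z)x)^{r/2}$ for all $x$.*

*(iv) Almost surely, $\delta_1(\Sigma_{22})\ge1/B$ and $\mu_2'\Sigma_{22}^\dagger\mu_2\le B$.*

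**Assumption 3.** *For all $x\ge1$, $\mathbb P[\delta_{k_t}(\Sigma_{22}(Z_{t-1}))<T^{-\bar\beta}/x]\le Be^{-x/B}$.*

**Assumption 4.** *Almost surely, $\|\Sigma_{22}^\dagger\Sigma_{21}\|+\|\Sigma_{22}^\dagger\mu_2\|\le B$.*

Assumption 1 is the function class of GM's Proposition 4, with bounded predictors and a norm bound that is uniform in $T$. Assumption 2 is stronger than their conditions in three respects. The portfolio noise is mixing and has $r$ conditional moments. The moments of a factor scale with its variance, which excludes factors that are weak because they are rare. The conditional Sharpe ratio is bounded. Assumption 3 corresponds to their Assumption 7(ii). Assumption 4 bounds the weights of the mimicking and tangency portfolios, which is what their Assumption 8(iii) requires of the true model for risk premia.

Let $\mathcal P(\bar\beta)$ be the class of panel distributions that satisfy Assumptions 1–3. Let $\mathcal Q(\bar\beta)$ be the subclass that also satisfies Assumption 4. In $\mathcal Q(\infty)$, Assumption 3 is dropped.

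Put $\ell=\log T$ and $q=\lceil\ell^2\rceil$. The training dates are $1,\dots,T$ and the test dates are $\mathcal I=\{T+q+1,\dots,T+q+I\}$. A *procedure* is any function of the returns, instruments, observed factors and predictors on all $N=T+q+I$ dates. Throughout,
$$n=T^{\kappa+o(1)},\quad d=T^{\nu+o(1)},\quad I=\lfloor T^\chi\rfloor,\qquad \kappa>0,\quad 0\le\nu<1,\quad 0<\chi\le1 .$$

### 2.2 Parameters of interest

At a given state, let $P$ be any $k_t\times K$ matrix such that $P\Sigma_{22}P'$ is invertible. Let $\vartheta=(m,V)$ be the conditional mean and variance of $F_t=(f_t^{O\prime},(P\xi_t)')'$. Two choices of $P$ give vectors $P\xi_t$ that differ by an invertible linear map, because $\xi_t$ lies in the range of $\Sigma_{22}$. We consider
$$c_0=\mathbb E[W(Z_{t-1})\gamma_t],\qquad\gamma_t=\Psi_{k_t}(\vartheta),$$
where $|W|\le B$ is known and the known scalar functions $\Psi_j$ are invariant under such maps.

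Fix a large constant $B'$. The target is *regular* if, whenever $P\Sigma_{22}P'=\mathrm{Id}$, the function $\Psi_{k_t}$ is $C^2$ on the ball of radius $1/B'$ around $\vartheta$, and it is bounded there by $B'$ together with its first two derivatives. For scalar $f_t^O$, the three examples of GM are:

- the risk premium $\lambda_t^O=V_{12}V_{22}^{-1}m_2$;
- the pricing error $m_1-\lambda_t^O$ of an excess return;
- the canonical correlation $(V_{12}V_{22}^{-1}V_{21}/V_{11})^{1/2}$.

The first two are always regular under Assumptions 1–2. The third is regular when it and $\Sigma_{11}$ are bounded away from zero.

With $\dot\Psi$ denoting the derivative, the orthogonal score is
$$\varphi_t=W(Z_{t-1})\Big\{\Psi_{k_t}(\vartheta)+\dot\Psi_{k_t}(\vartheta)\big[F_t-m,\ (F_t-m)(F_t-m)'-V\big]\Big\}.\tag{2.2}$$
By the chain rule it does not depend on $P$. Its mean is $c_0$, and we denote its long-run variance by $\sigma^2$.

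## 3 Estimation in Relative Error

For positive definite matrices, let $D(S,S')$ be the smallest $x\ge0$ with $e^{-x}S\preceq S'\preceq e^xS$. This is a metric. Given a ridge parameter $\alpha>0$ and a pair of functions $\theta=(\mu_\theta,A_\theta)$, define
$$S_\theta=\begin{pmatrix}1&\mu_\theta'\\ \mu_\theta&\mu_\theta\mu_\theta'+A_\theta A_\theta'+\alpha\,\mathrm{Id}\end{pmatrix},\qquad Y_t=\begin{pmatrix}1&\hat X_t'\\ \hat X_t&\hat X_t\hat X_t'+\alpha\,\mathrm{Id}\end{pmatrix}.$$
Write $S_0$ for $S_\theta$ at the true functions. The estimator has four steps.

**1. Fit at tolerance $\tau$.** Let $M=\lceil\ell^3/(\alpha\tau^2)\rceil$. Let $\Theta$ be the finite set of $\theta$ whose entries have the form $\sum_{j\le M}c_j\cos(\zeta_j'z+\phi_j)$, with all parameters in $T^{-3}\mathbb Z\cap[-T,T]$. For $\theta,\theta'\in\Theta$, put $G=S_\theta+S_{\theta'}$ and $H=G^{-1/2}(S_{\theta'}-S_\theta)G^{-1/2}$. With these evaluated at $Z_{t-1}$, put
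$$\Delta_t(\theta,\theta')=1\{\|H\|\ge\tau\}\,\operatorname{Tr}\big[H(G^{-1/2}Y_tG^{-1/2}-\mathrm{Id}/2)\big].$$
Let $\Lambda(\theta,\theta')=\sum_{t\le T}[\Delta_t(\theta,\theta')/\ell]_*$, where $[\cdot]_*$ clips to $[-1,1]$. The fit $\hat\theta_\tau$ minimizes $\max_{\theta'}\Lambda(\theta,\theta')$ over $\Theta$.

**2. Combine two fits.** Compute a coarse fit $\check\theta$ with $\tau=1/\ell$ and a fine fit $\tilde\theta$ with $\tau=I^{-1/4}/\ell$. At state $z$, use $\tilde\theta(z)$ if $D(S_{\tilde\theta}(z),S_{\check\theta}(z))\le8/\ell$, and use $\check\theta(z)$ otherwise. Call the resulting mean and variance $\hat\mu$ and $\hat\Sigma$.

**3. Count factors.** Let $\hat k_t$ be the number of eigenvalues of $\hat\Sigma_{22}(Z_{t-1})$ above $\alpha$. Let the rows of $\hat P$ be the corresponding orthonormal eigenvectors, rescaled so that $\hat P\hat\Sigma_{22}\hat P'=\mathrm{Id}$.

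**4. Average the score.** Obtain $\hat\varphi_t$ from (2.2) by using $\hat k_t,\hat P,\hat\mu,\hat\Sigma$ and $\hat X_t$, and set it to zero where it is undefined. Let $\hat c=I^{-1}\sum_{t\in\mathcal I}\hat\varphi_t$. Let $\hat\sigma^2$ be the Bartlett long-run variance estimator with $q$ lags.

For $\hat c$ we take $\alpha=\ell^{12}\max\{Id/T,\ I^{1/4}/n\}$. When only the number of factors is wanted, we take $\alpha=\ell^{12}\max\{Id/T,\ 1/n\}$ and use the coarse fit alone. Neither choice depends on $\bar\beta$, $B$ or $r$.

The purpose of the two fits is as follows. The fine fit is accurate on average. However, a single date with a large relative error can destroy $\hat c$, since $\hat P$ may be large. The coarse fit ensures that no such date occurs in the test window.

## 4 Attainable and Unattainable Rates

We say that *$d$ is large* if $d\ge d_0$, for a threshold $d_0$ that depends only on $(\chi,\nu,\bar\beta)$. This holds whenever $d\to\infty$. The upper bounds hold for every $d$.

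### 4.1 The number of conditional factors

**Theorem 1.** *(a) If $\chi<1-\nu-\bar\beta$ and $\bar\beta<\kappa$, then*
$$\inf_{\mathcal P(\bar\beta)}\mathbb P[\hat k_t=k_t,\ \forall t\in\mathcal I]\to1 .$$
*(b) If $\chi>1-\nu-\bar\beta$ and $d$ is large, this infimum tends to zero for every procedure. If $\bar\beta>\kappa$, it is eventually at most $1/2$ for every procedure.*

The estimator in part (a) forecasts $k_t$ from $Z_{t-1}$. Part (b) also covers procedures that see the returns of the test window, so those returns do not improve the exponent.

### 4.2 Feasible asymptotic normality

**Theorem 2.** *Let $\chi_{\mathcal P}=\min\{1-\nu-\bar\beta,\ 2(\kappa-\bar\beta)\}$, and consider the models in $\mathcal P(\bar\beta)$ in which the target is regular.*

*(a) If $\chi<\chi_{\mathcal P}$, then, uniformly over these models,*
$$\sqrt I(\hat c-c_0)=\frac1{\sqrt I}\sum_{t\in\mathcal I}(\varphi_t-c_0)+o_p(1)=O_p(1).$$
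*Uniformly over those with $\sigma^2\ge1/B$, we have $\sqrt I(\hat c-c_0)/\hat\sigma\Rightarrow N(0,1)$.*

*(b) Let $W=1$ and let $\gamma_t$ be any of the three examples. If $\chi>\chi_{\mathcal P}$ and $d$ is large, then every procedure $\tilde c$ satisfies, for every $x>0$,*
$$\liminf_{T\to\infty}\ \sup\ \mathbb P\big[\sqrt I\,|\tilde c-c_0|>x\big]\ge1/2,$$
*where the supremum is over these models.*

Let $s^2=T^{-\bar\beta}$. When $d\to\infty$ and $\chi_{\mathcal P}>0$, the optimal error is therefore
$$\sqrt{\frac{d}{Ts^2}}+\frac1{ns^2}$$
up to factors $T^{o(1)}$. The weakest factor determines an effective sample size $Ts^2/d$. The lower bound allows all $N$ dates to be used for any purpose, so averaging over a short test window costs nothing in the exponent.

### 4.3 Factors that fade out

The function $\Sigma$ is continuous. If the predictors have connected support and the nonzero eigenvalues of $\Sigma_{22}$ are bounded away from zero, then $k_t$ is constant. A number of factors that changes with such predictors thus requires eigenvalues that pass continuously to zero. The next result covers this case through $\bar\beta=\infty$.

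**Theorem 3.** *Let $\gamma_t$ be the risk premium of a scalar observed factor. Let $\kappa\ge1/2$ and $0\le\bar\beta\le\infty$. Both parts of Theorem 2 hold over $\mathcal Q(\bar\beta)$, for the same estimator, with $\chi_{\mathcal P}$ replaced by*
$$\chi_{\mathcal Q}=\max\{1-\nu-\bar\beta,\ \tfrac23(1-\nu)\}.$$

With bounded weights, the problem becomes harder as the factors weaken, until their variance reaches $(d/T)^{1/3}$. Weaker factors carry too little premium to matter. For $\bar\beta=\infty$, Theorem 1 shows that the path of $k_t$ cannot be recovered when $d$ is large. The premium nevertheless admits normal inference at any polynomial rate slower than $(T/d)^{1/3}$.

### 4.4 Comparison with guarantees based on an $L^2$ rate

GM's Theorem 2 uses the first stage only through its $L^2$ rate. At that level of generality, their exponent for the number of factors is the best possible.

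**Proposition 4.** *Let $\bar\delta>0$ and $\chi>2(\bar\delta-\bar\beta)$. There is a family of serially independent models with $e_t=0$ that satisfy Assumptions 2–4 and have the following properties. Their conditional moments lie within $T^{-\bar\delta}$ of a known constant in $L^2(P_0)$. For every procedure, the infimum over the family of the probability of recovering $(k_t)_{t\in\mathcal I}$ tends to zero.*

Table 1 compares the regions. GM observe that $\chi<4\bar\delta$ would control their second-order remainder if the number of factors were known. For strong factors and fixed $d$, that observation already gives the rate in Theorem 2(a). The gain in the rate concerns $\bar\beta>0$ or growing $d$.

**Table 1: Admissible exponents with $n\ge T$ and slowly diverging $d$**

| Task | Condition (1.1) at $\bar\delta=1/4$ | Sharp region |
|---|---|---|
| Path of $k_t$ | $\chi<1/2-2\bar\beta$ | $\chi<1-\bar\beta$ |
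| Three examples of Section 2.2 | $\chi<1/2-2\bar\beta$ | $\chi<1-\bar\beta$ |
| Risk premium, bounded weights | $\chi<1/2-2\bar\beta$ | $\chi<\max\{1-\bar\beta,\,2/3\}$ |

## 5 Concluding Remarks

In the network class, weak conditional factors limit inference even when the cross-section is infinite. They leave room for state dependence that is small in absolute terms and large relative to their own scale. A first stage that measures errors on that scale reaches the resulting limits.

We have determined exponents only. The boundary cases and the logarithmic factors remain open. For fixed $d$, our lower bounds approach the upper bounds only as $d$ increases. We have not treated $\kappa<1/2$ in Theorem 3, and we do not know whether a polynomial-time estimator attains these rates.

# APPENDIX

Constants $C,c>0$ and all asymptotic statements are uniform over the class considered, and $T$ is large. We use two facts about mixing sequences.

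- The joint law of $j$ blocks separated by at least $q$ dates is within total variation $j\beta(q)$ of the product of its marginals (Eberlein (1984)).
- Functions $g,g'$ of observations $j$ dates apart satisfy $|\operatorname{Cov}(g,g')|\le C\beta(j)^{1-4/r}\|g\|_{r/2}\|g'\|_{r/2}$ (Davydov (1968)).

## A Proofs of the Upper Bounds

### A.1 The first stage

**Lemma 1.** *Under Assumptions 1–2, let $\alpha\le1$, $\tau\le1/4$, $T\alpha\tau^2\ge\ell^4$ and $n\alpha\tau\ge\ell$. Put $D_\tau(z)=D(S_{\hat\theta_\tau}(z),S_0(z))$. With probability tending to one,*
$$\int\min\{D_\tau,1\}^2\,1\{D_\tau\ge4\tau\}\,dP_0\le\frac{C\ell^7d}{T\alpha\tau^2}.$$

*Proof.* **Step 1: approximation.** Each entry of $(\mu,A)$ can be written as $\int\cos(\zeta'z+\phi(\zeta))\,d|\varsigma|$. Discarding the frequencies with $\|\zeta\|>T$ changes it by at most $B/T$. Draw $M$ frequencies independently from the remaining measure, normalized. At each $z$, Hoeffding's inequality shows that the sampling error exceeds $\tau\sqrt{\alpha/\ell}$ with probability at most $2e^{-\ell^2/(2B^2)}$. Since $M,d\le T$, rounding to the grid adds $O(1/T)$.

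By Fubini's theorem, there are $\theta^*\in\Theta$ and a set $\mathcal E$ with $P_0(\mathcal E^c)\le T^{-2}$ on which
$$\|\mu_{\theta^*}-\mu\|+\|A_{\theta^*}-A\|=o(\tau\sqrt\alpha).$$
The quadratic form of $S_0$ at $(x_0,x)$ is
$$(x_0+x'\mu)^2+\|A'x\|^2+\alpha\|x\|^2.\tag{A.1}$$
Replacing $(\mu,A)$ by $\theta^*$ changes its square root by $o(\tau\sqrt\alpha)\|x\|$. Hence $S^*:=S_{\theta^*}$ satisfies $D(S^*,S_0)=o(\tau)$ on $\mathcal E$. By Assumption 2(ii), the matrix $\bar S=\mathbb E[Y_t|Z_{t-1}=z]$ satisfies $S_0\preceq\bar S\preceq(1+B^2/(n\alpha))S_0$. So $D(S^*,\bar S)=o(\tau)$ on $\mathcal E$ too.

**Step 2: one comparison.** Fix $\theta$, take $\theta'=\theta^*$, and let $z\in\mathcal E$ be such that $\|H\|\ge\tau$. We have $G^{-1/2}S^*G^{-1/2}-\mathrm{Id}/2=H/2$ and $G\succeq S^*$. Therefore
$$\mathbb E[\Delta_t|z]\ge\|H\|^2/2-o(\tau)\|H\|\ge\|H\|^2/3 .$$
Also $\|G^{-1/2}Y_tG^{-1/2}\|\le2\operatorname{Tr}(S_0^{-1}Y_t)$, and
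$$\operatorname{Tr}(S_0^{-1}Y_t)=1+(\hat X_t-\mu)'(\Sigma+\alpha\mathrm{Id})^{-1}(\hat X_t-\mu)+\alpha\operatorname{Tr}(\Sigma+\alpha\mathrm{Id})^{-1}.$$
This has a bounded conditional second moment, by Assumption 2(ii)–(iii) and $n\alpha\ge1$. Thus $\mathbb E[\Delta_t^2|z]\le C\|H\|^2$.

Let $R(\theta)=\int_{\mathcal E}\|H\|^21\{\|H\|\ge\tau\}\,dP_0$. The inequality $e^{-[x]_*}\le1-x+x^2$, valid for all real $x$, gives
$$\mathbb E\exp\big(-[1_{\mathcal E}\Delta_t/\ell]_*\big)\le1-\frac{R(\theta)}{3\ell}+\frac{CR(\theta)}{\ell^2}\le e^{-R(\theta)/(4\ell)}.$$

**Step 3: all comparisons.** Split the training dates into residue classes modulo $q$. Within each class, treat the dates as independent and apply Markov's inequality and a union bound over $\Theta$. Then sum over the classes. With $x_T=q\log(T|\Theta|)$, we obtain
$$\Lambda(\theta,\theta^*)\ge\frac{TR(\theta)}{4\ell}-x_T\qquad\text{for all }\theta\in\Theta,$$
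except with probability $q/T+T\beta(q)+TP_0(\mathcal E^c)=o(1)$.

Since $\Lambda$ is antisymmetric, $\max_\theta\Lambda(\theta^*,\theta)\le x_T$. The definition of $\hat\theta_\tau$ then gives $\Lambda(\hat\theta_\tau,\theta^*)\le x_T$. As $\log|\Theta|\le CMd\ell$, it follows that
$$R(\hat\theta_\tau)\le8\ell x_T/T\le C\ell^7d/(T\alpha\tau^2).$$

Finally, the eigenvalues of $H$ are $\tanh(\frac12\log x_j)$, where the $x_j$ are the eigenvalues of $S_\theta^{-1}S^*$. If $z\in\mathcal E$ and $D_\tau\ge4\tau$, then $D(S_{\hat\theta_\tau},S^*)\ge3D_\tau/4$. Hence $\|H\|\ge\tanh(3D_\tau/8)\ge\min\{D_\tau,1\}/3\ge\tau$. The integral in the lemma is thus at most $9R(\hat\theta_\tau)+T^{-2}$. ∎

We also need the meaning of a small distance. Suppose that $(\hat\mu,\hat\Sigma)$ gives a matrix within a small distance $\epsilon$ of $S_0$. Write $\|x\|_\alpha^2=x'(\Sigma+\alpha\mathrm{Id})x$. Minimizing (A.1) over $x_0$ shows that $D(\hat\Sigma+\alpha\mathrm{Id},\Sigma+\alpha\mathrm{Id})\le\epsilon$. Evaluating the two bilinear forms at $(1,0)$ and $(-x'\mu,x)$ controls the mean. Hence
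$$|x'(\hat\Sigma-\Sigma)y|\le2\epsilon\|x\|_\alpha\|y\|_\alpha,\qquad|x'(\hat\mu-\mu)|\le2\epsilon\|x\|_\alpha.\tag{A.2}$$
Moreover, $\delta_j(\hat\Sigma_{22})+\alpha$ is within a factor $e^{\epsilon}$ of $\delta_j(\Sigma_{22})+\alpha$. Consequently,
$$\delta_{k_t}(\Sigma_{22})>2\alpha\quad\Longrightarrow\quad\hat k_t=k_t\ \text{ and }\ \|\hat P\|^2\le C/\delta_{k_t}(\Sigma_{22}).\tag{A.3}$$

### A.2 Proof of Theorem 1(a)

At a cost $\beta(q)$ in total variation, take the test sample to be independent of the training sample. Condition on a training sample for which the bound of Lemma 1 holds. Let $\mathcal G$ be the set of states at which the coarse fit is within $4/\ell$ of $S_0$ and $\delta_{k_t}(\Sigma_{22})\ge T^{-\bar\beta}\ell^{-2}$. By Lemma 1 and Assumption 3,
$$P_0(\mathcal G^c)\le\frac{C\ell^{11}d}{T\alpha}+Be^{-\ell^2/B}=o(1/I).\tag{A.4}$$
All test states therefore lie in $\mathcal G$ with probability tending to one. The hypotheses give $\alpha=o(T^{-\bar\beta}\ell^{-2})$, so (A.3) applies at every test date. ∎

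### A.3 Proof of Theorem 2(a)

Condition on the training sample as above, now with Lemma 1 holding for both fits. The bound (A.4) remains valid. Again $\alpha=o(T^{-\bar\beta}\ell^{-2})$, because $\chi<\chi_{\mathcal P}$.

**Step 1: the combined fit.** Let $\epsilon(z)$ be the distance of the combined fit from $S_0$. On $\mathcal G$ we have $\epsilon\le12/\ell$. Also, $\epsilon$ is at most the error of the fine fit. Indeed, if the coarse fit is selected, then the fine error exceeds $4/\ell$. Lemma 1 with $\tau=I^{-1/4}/\ell$ yields
$$\int_{\mathcal G}\epsilon^2\,dP_0\le16\tau^2+\frac{C\ell^9\sqrt I\,d}{T\alpha}\le\frac{C}{\ell^2\sqrt I}.\tag{A.5}$$

**Step 2: the score at one state.** Fix $z\in\mathcal G$, so that $\hat k_t=k_t$. Let $\hat Q=\operatorname{diag}(\mathrm{Id},\hat P)$, and put
$$\hat\vartheta=(\hat Q\hat\mu,\hat Q\hat\Sigma\hat Q'),\qquad\vartheta=(\hat Q\mu,\hat Q\Sigma\hat Q').$$
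Since $\hat P(\hat\Sigma_{22}+\alpha\mathrm{Id})\hat P'\preceq2\,\mathrm{Id}$, the rows of $\hat Q$ are bounded in $\|\cdot\|_\alpha$. Thus (A.2) gives $\|\hat\vartheta-\vartheta\|\le C\epsilon$.

In particular, $\hat P\Sigma_{22}\hat P'=\mathrm{Id}+O(\epsilon)$ is invertible. We may therefore compute $\gamma_t$ and $\varphi_t$ exactly with $P=\hat P$. The point $\vartheta$ is bounded by Assumptions 1 and 2(iv). Hence both $\vartheta$ and $\hat\vartheta$ are within $C\epsilon$ of a point where the factor variance is the identity, and regularity applies.

Let $\Omega=\mathbb E[e_te_t'|z]$. Taking the conditional expectation of the estimated score and expanding $\Psi$ to second order gives
$$\mathbb E[\hat\varphi_t-\varphi_t|z]=O(\epsilon^2)+W\dot\Psi(\hat\vartheta)\big[0,\operatorname{diag}(0,\hat P\Omega\hat P')\big].\tag{A.6}$$
By (A.3), the last term is $O(\omega)$ with $\omega=\ell^2T^{\bar\beta}/n$. Next, $\hat Q(\hat X_t-\hat\mu)$ differs from $F_t-m$ by a term of order $\epsilon$ plus $\hat Pe_t$. The vectors $F_t-m$ and $\hat Pe_t$ have conditional $L^r$ norms $O(1)$ and $O(\sqrt\omega)$. Hölder's inequality and the Lipschitz continuity of $\dot\Psi$ then give the second of the bounds
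$$|\mathbb E[\hat\varphi_t-\varphi_t|z]|\le C(\epsilon^2+\omega),\qquad\mathbb E[|\hat\varphi_t-\varphi_t|^{r/2}|z]^{2/r}\le C(\epsilon+T^{-c}).\tag{A.7}$$
Here $\sqrt I\,\omega\to0$, because $\chi<2(\kappa-\bar\beta)$.

**Step 3: the expansion.** Put $g_t=(\hat\varphi_t-\varphi_t)1_{\mathcal G}(Z_{t-1})$. By (A.5) and (A.7), $\sqrt I\,\mathbb Eg_t\to0$ and $\|g_t\|_{r/2}\le CT^{-c}$. The covariance inequality gives $\mathbb V(I^{-1/2}\sum_tg_t)\le CT^{-2c}$. Together with (A.4), this proves the expansion. Since $\|\varphi_t\|_{r/2}\le C$, the same inequality shows that the leading term is $O_p(1)$.

**Step 4: studentization.** Divide $\mathcal I$ into blocks of length $q^2$ separated by gaps of length $q$. The gaps and the incomplete last block contribute variance $o(I)$. The blocks are independent up to total variation $I\beta(q)$, and each block sum has variance $q^2\sigma^2+O(1)$. When $\sigma^2\ge1/B$, Lyapunov's ratio of order $r/2$ is $O(q^rI^{1-r/4})=o(1)$. This gives the normal limit.

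Replacing $\hat\varphi_t-\hat c$ by $\varphi_t-c_0$ changes $\hat\sigma^2$ by $O_p(qT^{-c})$. The resulting estimator has bias $O(1/q)$. To control its fluctuations, truncate each product $(\varphi_t-c_0)(\varphi_{t-j}-c_0)$ at $I^{1/4}$. The discarded part has expected absolute value $O(I^{-(r/4-1)/4})$. For $j\le q$, the sample mean of the truncated part has variance $O(qI^{-1/2})$. Summing over the $q$ lags gives $\hat\sigma^2-\sigma^2=o_p(1)$. ∎

### A.4 Proof of the upper bound in Theorem 3

Let $a=\Sigma_{22}^\dagger\Sigma_{21}$ and $v=\Sigma_{22}^\dagger\mu_2$. Define $\hat a$ and $\hat v$ in the same way, with $\hat\Sigma_{22}^\dagger$ inverting only the eigenvalues above $\alpha$. With $\hat U_t=\hat X_t-\hat\mu$, the score is
$$\hat\varphi_t=W\big\{\hat a'\hat\xi_t+(\hat U_{1,t}-\hat a'\hat U_{2,t})\,\hat v'\hat U_{2,t}\big\}.\tag{A.8}$$
The same formula without hats gives $\varphi_t$.

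**Step 1: the weights.** Fix a state where the coarse fit is within $4/\ell$ of $S_0$, and use $\|\cdot\|_\alpha$ on block 2. Since $\mu_2=\Sigma_{22}v$ and $\|v\|_\alpha\le C$, (A.2) shows that $x=\hat\mu_2-\hat\Sigma_{22}v$ satisfies $\|(\hat\Sigma_{22}+\alpha\mathrm{Id})^{-1/2}x\|\le C\epsilon$. Let $\hat\Pi$ project on the discarded eigenvectors. Then $\hat v-v=\hat\Sigma_{22}^\dagger x-\hat\Pi v$.

The retained eigenvalues exceed $\alpha$, so $\|\hat\Sigma_{22}^\dagger x\|_\alpha\le C\epsilon$. The discarded ones are at most $\alpha$, so $\|\hat\Pi v\|_\alpha\le C\sqrt\alpha\|v\|$. The same argument applies to $\Sigma_{21}=\Sigma_{22}a$. By Assumption 4,
$$\|\hat a-a\|_\alpha+\|\hat v-v\|_\alpha\le C(\epsilon+\sqrt\alpha).\tag{A.9}$$
It follows that $\|\hat a\|+\|\hat v\|\le C(1+\epsilon/\sqrt\alpha)$. Since $n\alpha\ge1$,
$$|\hat a'\Omega\hat v|\le C(1/n+\epsilon^2).\tag{A.10}$$

**Step 2: the case $\chi<\frac23(1-\nu)$.** Remove the eigenvalue condition from the definition of $\mathcal G$. With $\bar\mu=\mu-\hat\mu$, direct calculation from (A.8) gives
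$$\mathbb E[\hat\varphi_t-\varphi_t|z]=W\big\{-(\hat a-a)'\Sigma_{22}(\hat v-v)-\hat a'\Omega\hat v+(\bar\mu_1-\hat a'\bar\mu_2)\,\hat v'\bar\mu_2\big\}.$$
By (A.2), (A.9) and (A.10), this is $O(\epsilon^2+\alpha)$.

Each of the three linear forms in (A.8) differs from its true counterpart by $O(\epsilon+\sqrt\alpha)$ in conditional $L^r$ norm. The true counterparts are bounded in that norm. Hence (A.7) holds with $\omega=\alpha$. Moreover,
$$\sqrt I\,\alpha=\ell^{12}\max\{I^{3/2}d/T,\ I^{3/4}/n\}\to0 .$$
Steps 1, 3 and 4 of Section A.3 now apply unchanged.

**Step 3: the case $\frac23(1-\nu)\le\chi<1-\nu-\bar\beta$.** Here $\bar\beta<1/3$, so $\chi/4+\bar\beta<1/2\le\kappa$. Thus $\alpha=o(T^{-\bar\beta}\ell^{-2})$, and the second bound in (A.7) holds as in Section A.3. The last term of (A.6) equals $-W\hat a'\Omega\hat v$. By (A.10), the first bound in (A.7) holds with $\omega=1/n$. Since $\chi<1\le2\kappa$, we have $\sqrt I\,\omega\to0$, and the rest of Section A.3 applies. ∎

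## B Proofs of the Lower Bounds

### B.1 A common design

In all the examples, dates are independent and $f_t^O$ is scalar. Let $g_0,g_1$ be independent random signs, independent of $Z$. Let $g_2$ satisfy $|g_2|\le3$, $\mathbb E[g_2|Z,g_0,g_1]=0$ and $\mathbb E[g_2^2|Z]=1$. Unless stated otherwise, $g_2$ is a third independent sign and $e_t=0$. For functions $s_0,\dots,s_3$ of $Z$, set
$$f^O=g_0+g_1,\qquad\xi_1=g_1,\qquad\xi_2=s_0+s_1g_0+s_2g_1+s_3g_2.\tag{B.1}$$
The other portfolios are zero, and any $s_j$ that is not mentioned is zero.

A triangular factor of the variance of $(f^O,\xi_1,\xi_2)$ has rows
$$(\sqrt2,0,0),\qquad(1,1,0)/\sqrt2,\qquad\big((s_1+s_2)/\sqrt2,\ (s_2-s_1)/\sqrt2,\ s_3\big).$$
We always have $s_1s_2=0$. So Assumption 1 holds if each $s_j$ has network norm at most $B$. Assumption 2(iii) holds because $\|(g_0,g_1,g_2)\|\le4$.

We use two special cases.

- If $s_0=s_1=0$, then $\mu=0$ and Assumption 4 holds.
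- If $s_0=s_1$ and $s_2=0$, put $x=s_1^2/(s_1^2+s_3^2)$. The squared Sharpe ratio and the risk premium both equal $x$. The pricing error is $-x$, and the canonical correlation is $\sqrt{(1+x)/2}$. All three targets are regular and monotone in $x$, with slope at least $1/4$ in absolute value.

To obtain a panel, take bounded nonrandom instruments with $n^{-1}\sum_iw_iw_i'=\mathrm{Id}$, and set $y_{i,t}=w_i'(\xi_t+e_t)$. Let the columns of $J_{t-1}$ be an orthonormal basis of the range of $\Sigma_{22}(Z_{t-1})$. This is model (2.1) with $b_{i,t-1}=J_{t-1}'w_i$, $\lambda_t+f_t=J_{t-1}'\xi_t$ and $\varepsilon_{i,t}=w_i'e_t$. In our examples the eigenvalues of the error covariance matrix are at most one. The panel is a function of $\hat\xi_t$, so it suffices to consider procedures based on $(Z_{t-1},\hat X_t)$.

### B.2 Proof of Theorem 1(b)

Put $s=T^{-\bar\beta/2}$. If $\bar\beta>\kappa$, then $s\le n^{-1/2}$. Compare the model with $s_3=s$ to the model with $s_3=0$ and noise $sg_2$ in the second portfolio. Both belong to $\mathcal P(\bar\beta)$ and give the same data. Their numbers of factors are 2 and 1, which proves the last claim. Now suppose that $\chi+\nu+\bar\beta>1$.

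**Step 1: the states.** If $\bar\beta=0$, take $m=1$. Otherwise choose $0<\gamma<\min\{\bar\beta,1\}$ with $\chi+\nu+\gamma>1$, and take $m=\lceil T^\gamma\rceil$.

Let $d_1$ be the largest power of two not exceeding $d/2$. Let $h_1,\dots,h_{d_1}$ be the rows of a Hadamard matrix of that order. Any phases $\phi_j\in[-\pi,\pi]$ can be written as $\phi_j=\zeta'h_j$ with $\zeta=d_1^{-1}\sum_j\phi_jh_j$, and this vector has $\|\zeta\|\le\pi$.

Let $d_2=\min\{\lfloor d/2\rfloor,\lceil\ell\rceil\}$ and $b=\lceil T^{1/d_2}\rceil\le CT^{3/d}$. For $0\le x<m$, let $y_x\in[0,1)^{d_2}$ be the vector of base-$b$ digits of $x$, divided by $b$. Then $e^{2\pi ixl/m}=e^{i\zeta_l'y_x}$, where the coordinates of $\zeta_l$ are $2\pi b$ times the fractional parts of $lb^j/m$, for $0\le j<d_2$. Hence $\|\zeta_l\|\le2\pi b\sqrt{d_2}$. The states are the $d_1m$ points $(h_j,y_x,0)\in[-1,1]^d$.

**Step 2: the prior.** Independently at each state, draw $(F_1,F_2)$ uniformly from $\{(\pm1,0),(0,\pm1)\}$. For $F\in\{F_1,F_2\}$, write
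$$F(j,x)=\sum_{l<m}\hat F(j,l)e^{2\pi ixl/m}.$$
By Hoeffding's inequality and a union bound, all the coefficients have modulus at most $a_m=\min\{1,\ell/\sqrt m\}$, with probability tending to one.

A complex number of modulus at most $a_m$ equals $\frac{a_m}2(e^{i\phi}+e^{i\phi'})$ for two phases $\phi,\phi'$. By Step 1, $F$ then extends to a sum of $2m$ exponentials with total coefficient mass $ma_m$. We take the real part of this extension. The network norm of $sF$ is at most $\pi$ if $m=1$. Otherwise it is at most
$$s\ell\sqrt m\,(\pi+2\pi b\sqrt{d_2})\le C\ell^{3/2}T^{(\gamma-\bar\beta)/2+3/d},$$
which tends to zero when $d$ is large.

Use (B.1) with $s_2=sF_1$ and $s_3=sF_2$. The number of factors at a state is $1+F_2^2$, and all nonzero eigenvalues of $\Sigma_{22}$ are at least $s^2$. So the prior puts mass $1-o(1)$ on $\mathcal Q(\bar\beta)$.

**Step 3: states seen once.** Let $M=\min\{d_1m,N\}$. Give $P_0$-mass $1/N$ to each of $M-1$ states, and put the remaining mass on one further state. Let $N_1$ count the test dates whose state is among the first $M-1$ and occurs on no other date.

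A given test date is counted with probability $\pi_1=\frac{M-1}N(1-1/N)^{N-1}$. Our choice of $m$ gives $I\pi_1\to\infty$. Two given dates are both counted with probability
$$\frac{(M-1)(M-2)}{N^2}(1-2/N)^{N-2}\le(1+o(1))\pi_1^2 .$$
By Chebyshev's inequality, $N_1\to\infty$ in probability.

At a state seen once, $(g_0,g_1,\xi_2/s)$ is uniform on $\{\pm1\}^3$ given either value of the number of factors. Given all the data, the $N_1$ corresponding values of $k_t$ are therefore independent fair coins. Under the prior, any procedure recovers the path with probability at most $\mathbb E\,2^{-N_1}\to0$. ∎

### B.3 Proof of Theorem 2(b) and of the lower bound in Theorem 3

First suppose, for Theorem 2, that $\chi>2(\kappa-\bar\beta)$. Take $s_0=s_1=T^{-\bar\beta/2}$. In one model, let $s_3=n^{-1/2}$. In the other, let $s_3=0$ and add noise $g_2/\sqrt n$ to the second portfolio. Both belong to $\mathcal P(\bar\beta)$ and give the same data. Their values of $x$ differ by $(1+nT^{-\bar\beta})^{-1}$, which is of larger order than $I^{-1/2}$. The claim follows in this case.

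In the remaining cases, set $\gamma=\bar\beta$ for Theorem 2 and $\gamma=\min\{\bar\beta,(1-\nu)/3\}$ for Theorem 3. Then $\chi>1-\nu-\gamma$. Choose $\chi'$ with $\max\{0,1-\nu-\gamma\}<\chi'<\chi$, and put
$$s=T^{-\gamma/2},\qquad h=T^{-\chi'/2},\qquad M=\lceil hT\ell/d\rceil,\qquad\eta^2=2h/M,\qquad p=\lceil T^2e^d\rceil .$$
Note that $M\le T$, $\eta^2\le2d/(T\ell)$ and $M\eta\le\sqrt{2T}$.

**Step 1: the dictionary.** Draw frequencies $\zeta_{j,l}$, for $j\le M$ and $l\le p$, independently and uniformly from the centered ball of radius
$$\varrho=\ell^2(2Mp+2)^{4/d}\le C\ell^2T^{12/d}.$$
Consider the nontrivial integer combinations of these frequencies whose coefficients have absolute sum at most four. There are at most $(2Mp+1)^4$ of them. Conditioning on all but one frequency shows that each has norm below $\ell^2$ with probability at most $(\ell^2/\varrho)^d=(2Mp+2)^{-4}$. We can therefore fix frequencies for which all these norms are at least $\ell^2$.

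Let $Z$ have law $P^*=N(0,\ell^{-2}\mathrm{Id})$. Its characteristic function is at most $e^{-\ell^2/2}$ at every such combination. Expanding cosines into exponentials gives the following property. Every mixed moment of order at most four of the variables $\cos(\zeta_{j,l}'Z)$ is within $e^{-\ell^2/2}$ of its value for independent uniform angles.

**Step 2: the prior.** For each $j$, independently draw a uniform index $l_j$ and a sign $\epsilon_j$. Set
$$u(z)=\eta\sum_{j\le M}\epsilon_j\cos(\zeta_{j,l_j}'z).$$
The network norm of $su$ is at most
$$sM\eta\varrho\le s\varrho\big(\sqrt{2h}+h\sqrt{2T\ell/d}\big).$$
This tends to zero when $d$ is large, because $\chi'>\max\{0,1-\nu-\gamma\}$.

Let $\mathcal E_u=\{z\in[-1,1]^d:|u(z)|\le\ell\sqrt h\}$. At each $z$, Hoeffding's inequality bounds the prior probability of $|u(z)|>\ell\sqrt h$ by $2e^{-\ell^2/4}$. Also $P^*(Z\notin[-1,1]^d)\le2de^{-\ell^2/2}$. By Fubini's theorem and Markov's inequality, $P^*(\mathcal E_u^c)\le T^{-4}$ with prior probability $1-o(1)$. We call such $u$ *admissible*.

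**Step 3: the models.** Let $\xi_2=sg$, where $g\in\{-2,0,2\}$ is independent of $g_1$ given $(Z,g_0)$.

Under the null, $Z$ has law $P^*$ conditioned on the cube, and $g=\pm2$ with probability $(1+2h)/8$ each, independently of $(Z,g_0)$. This is (B.1) with $s_3=s\sqrt{1+2h}$, so $x=0$.

Under the alternative indexed by an admissible $u$, the vector $Z$ has law $P^*$ conditioned on $\mathcal E_u$, and
$$\mathbb P[g=\pm2\,|Z,g_0]=\frac{1+2u^2}8\pm\frac{u(1+g_0)}4 .$$
Then $\mathbb E[g|Z,g_0]=u(1+g_0)$ and $\mathbb E[g^2|Z]=1+2u^2$. So this is (B.1) with $g_2=g-u(1+g_0)$, $s_0=s_1=su$ and $s_3=s$. In particular $x=u^2/(1+u^2)$.

Step 1 gives $\int u^2dP^*=h+O(T^{-2})$. Removing $\mathcal E_u^c$ changes this integral by $O(T^{-3})$. Hence $\mathbb E\,x\ge h/2$. Each of the three targets differs from its null value by at least $h/8$, and $\sqrt I\,h\to\infty$.

All these models have $k_t=2$ and $\delta_2(\Sigma_{22})\ge s^2\ge T^{-\bar\beta}$, so they belong to $\mathcal P(\bar\beta)$. The mimicking and tangency weights on the second portfolio both equal $u/(s(1+u^2))$. For Theorem 3 we have $\chi'>\frac23(1-\nu)\ge2\gamma$, so $|u|/s\le\ell\sqrt h/s\to0$. The models then belong to $\mathcal Q(\bar\beta)$.

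**Step 4: likelihood ratios.** Let $Q$ be the null law of one date, with the unconditioned design $P^*$. The ratio of the alternative to the null conditional probabilities of $g$ is
$$\mathcal L_u=1+u\,\psi_1+(u^2-h)\,\psi_2,$$
where
$$\psi_1=\frac{g(1+g_0)}{1+2h},\qquad\psi_2=\frac{2\cdot1\{g\ne0\}}{1+2h}-\frac{2\cdot1\{g=0\}}{3-2h}.$$
We use this formula for all $z$, so $\mathcal L_uQ$ is a signed measure of total mass one. Since $|\mathcal L_u|\le CT$, it is within $CT^{-3}$ of the alternative law in variation norm. The $N$-fold products are then within $(1+CT^{-3})^N-1=o(1)$. Likewise, $Q^{\otimes N}$ is within $o(1)$ of the null law of the sample.

The functions $\psi_1$ and $\psi_2$ are bounded and centered under $Q$. They are orthogonal, since one is odd in $g$ and the other is even. For two draws $u,u'$ from the prior, it follows that
$$\Big|\int\mathcal L_u\mathcal L_{u'}dQ-1\Big|\le C\Big|\int uu'dP^*\Big|+C\Big|\int(u^2-h)(u'^2-h)dP^*\Big|.\tag{B.2}$$
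By Step 1, we may evaluate the right side with independent uniform angles, at a cost $C(1+M\eta)^4e^{-\ell^2/2}\le T^{-2}$.

Let $O$ be the number of indices $j$ with $l_j=l_j'$. Let $u_c$ and $u_c'$ be the parts of $u$ and $u'$ on these indices. With independent angles, the remaining parts are centered and independent of each other and of $(u_c,u_c')$. The first integral is therefore at most $O\eta^2/2$ in absolute value. The second equals $\operatorname{Cov}(u_c^2,u_c'^2)$. Its absolute value is at most $3(O\eta^2/2)^2\le3hO\eta^2/2$. So (B.2) is at most $C(O\eta^2+T^{-2})$.

**Step 5: the mixture.** The variable $O$ is binomial with parameters $(M,1/p)$. Also $CN\eta^2\le d$ for large $T$. Hence
$$\mathbb E\exp\{CN(O\eta^2+T^{-2})\}\le(1+o(1))(1+e^d/p)^M\le(1+o(1))(1+T^{-2})^T\to1 .$$
Conditioning the prior on admissibility multiplies this bound by $1+o(1)$.

Under the conditioned prior, the mixture of the functions $\mathcal L_u^{\otimes N}$ thus has mean one and second moment at most $1+o(1)$ under $Q^{\otimes N}$. It converges to one in $L^1$. By Step 4, the total variation distance between the null and the mixture of alternatives tends to zero.

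Any estimator defines a test, which rejects when the estimate is at least $h/16$ from the null value. The two error probabilities of this test sum to at least $1-o(1)$. In the null model or in some alternative, the estimation error is therefore at least $h/16$ with probability at least $1/2-o(1)$. Since $\sqrt I\,h\to\infty$, both lower bounds follow. ∎

### B.4 Proof of Proposition 4

Let $s=T^{-\bar\beta/2}$ and $p=\min\{1,T^{2(\bar\beta-\bar\delta)}\}$. With probability $p$, let $Z$ be uniform on $N^3$ nonzero points, and otherwise let $Z=0$. Draw $F(z)$ independently and uniformly from $\{0,1\}$ at the nonzero points, and put $F(0)=0$.

Use (B.1) with $s_3=sF$. Let $g_2$ be independent of the other variables, equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. Assumptions 2–4 hold. The conditional moments differ from those for $F\equiv0$ in a single entry, by $s^2F$. The $L^2(P_0)$ distance is at most $s^2\sqrt p\le T^{-\bar\delta}$.

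With probability tending to one, no nonzero state is repeated. In that event, the values of $F$ at the visited states are independent given the data. At a test date with $Z\neq0$ and $\xi_2=0$, the posterior probabilities of $k_t=1$ and $k_t=2$ are $2/3$ and $1/3$. The number $N_1$ of such dates is at least a binomial variable with parameters $(I,p/2)$, and $Ip\to\infty$. Under the prior, any procedure recovers the path with probability at most $\mathbb E(2/3)^{N_1}+o(1)\to0$. ∎
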